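# One-Visit Protocols with Rewindable Trusted Processors and Fake Users Collapse to Local Differential Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

A trusted processor allows a single server to contact each user once and publish statistics under DP (Differential Privacy) with central-model accuracy. Recent work preserves this guarantee when memory accesses and control flow leak, assuming that the processor's state only moves forward. We ask what can be achieved when the server can restore earlier states and inject fake users.

We prove that the processor then gives no advantage over LDP (Local DP), for any task. Consider $n$ users, $d$ items and $\epsilon\le1$. Suppose that each user connects once, and that the protocol is $(\epsilon,\delta)$-DP against computationally unbounded servers that obtain $\mathrm{poly}(n,d,1/\eta)$ outputs. Then a sequential $\epsilon$-LDP protocol with the same $n$ users reproduces its output on every database, within total variation distance $\eta+nd^2\delta$. With local budget $2\epsilon$, the distance is $\eta+2n\delta$, and only $\lceil 4\epsilon^2n^2/\eta^2\rceil$ of the outputs need to involve the victim. This quadratic count is necessary up to logarithmic factors, and so is a polynomial dependence of the total count on $d$. For one-message protocols, the simulation is non-interactive and extends to computational privacy on polynomial-size domains. We also give nearly matching error bounds for frequency estimation under limited rewinding, including with certified identities.

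## 1 Introduction

DP (Differential Privacy) [1] is used under several trust models. A curator who sees the raw data can estimate a count over $n$ users with error $O(1/\epsilon)$. In the local model [2], users randomize their own data, and the error grows as $\sqrt n$ [3, 4]. The shuffle model [5, 6] narrows this gap with the help of a second party. In the augmented shuffle model [7], that party also adds the noise, so privacy survives collusion with all other users.

Murakami, Sei and Eriguchi [8] place this party in a TEE (Trusted Execution Environment) on the data collector's own server. Each user sends one message. The server administrator may create fake users and observe memory and instruction traces. Their algorithms withstand this adversary under a notion called FODP (Fully Oblivious DP).

**Rewinding Issue.** FODP concerns one execution. A TEE that saves encrypted state for crash recovery or migration can be restarted from an old copy, or forked into several copies. Neither confidentiality, attestation nor obliviousness prevents this. Deployments therefore keep their keys in volatile memory or add a state-continuity service [9–12].

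Two attacks are known in the absence of such protection. If noise is fresh in each execution, the server averages it away [9]. If noise is fixed, the server compares executions with and without the victim [10].

These attacks defeat two particular designs. A TEE could also derive its noise from a secret key, the participants and their order. It could keep all raw inputs and compute any function of them. This leads to our question: *how much of the advantage of a trusted processor over the local model survives when the server can rewind it?*

### 1.1 Our Approaches

We give the protocol an ideal processor, with unlimited secret memory and no side channels. The server sees only outputs, but it can resume from any earlier state and continue with fake users. We call each evaluation of the output a *run*. We count the total number $T$ of runs and the number $Q$ of runs that involve the victim.

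We then turn any protocol that is private in this model into a local protocol. The analyzer runs the processor on fake users only. For each real user, it prepares a pool of fakes, and the user *points to one fake who will take her place*. Her choice is LDP by construction. We show that if the substitution noticeably changes the output, then some rewinding attack violates the privacy of the original protocol.

**Our Contributions.** For $\epsilon\le1$, we prove the following.

- **Simulation of every task (Theorem 1).** A one-visit protocol that is private against $\mathrm{poly}(n,d)$ runs with fake users has a sequential LDP simulation with the same $n$ and $\epsilon$, provided that $\delta\ll1/(nd^2)$. With budget $2\epsilon$, it suffices that $\delta\ll1/n$ and $Q\gg\epsilon^2n^2$.
- **One-message protocols (Theorem 1 and Corollary 1).** Here the simulation is non-interactive. On polynomial-size domains, computational privacy suffices for a computational simulation.
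- **Frequency estimation (Theorem 2).** Suppose that any $n$ of $n+m$ certified identities may take part, $\min\{n,m\}\ge1/\epsilon^2$, and $0<\delta\le1/(16n)$. The optimal mean squared error per item is $\min\{n,m,Q\}/(\epsilon^2n^2)$, up to a factor $O(\log(1/\delta))$. The attack uses only $2Q$ runs.
- **Necessity of the run counts (Theorems 3 and 4).** The simulation can fail when $Q$ is below $\epsilon^2n^2$ by a polylogarithmic factor. On exponentially large domains, it can fail when $T\le d^\gamma$ for a constant $\gamma>0$.

All proofs are in Appendix A.

**Technical Novelty.** The processor's state need not be private at all, and privacy is promised only for a bounded number of black-box probes. Lemma 1 extracts an exact local randomizer from this promise. It follows the minimax approach of dense model theorems [13, 14], with three additional features. It treats all inputs jointly, which preserves $\epsilon$. It works although all users share a secret state, conditioned on which privacy may fail. Its error for two inputs is $O(\epsilon/\sqrt Q+\delta)$, regardless of the number of tests, which gives the quadratic threshold.

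**Comparison with Other Models.** Our results do not attack the algorithms of [8] on a processor that cannot be rewound. They show that state continuity is an essential assumption in that architecture. A fixed list of participants (Section 6) or a second visit from each user (Section 7) also avoids the collapse.

## 2 Related Work

**DP with TEEs.** Side channels of DP algorithms in TEEs are treated in [5, 8, 15]. Jin et al. [9] demonstrate rollback attacks on privacy budgets and prevent them with a state-continuity module. Eichner et al. [10] use a ledger, and Kirschte et al. [11] also limit repeated executions whose outputs are never released. These works prevent rewinding. To our knowledge, the power of arbitrary protocols that tolerate it has not been characterized.

**Pan-Privacy.** The closest result is due to Amin, Joseph and Mao [16]. They show that pure pan-privacy [17] against two intrusions is equivalent to sequential LDP. Their adversary *reads* the state before and after the victim's update, so the update itself is a local randomizer. We also probe on both sides of the victim, but our adversary never reads a state. In addition, we handle finitely many probes, $\delta>0$, and non-interactive simulation.

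**Statelessness and Residual Functions.** Halevi, Lindell and Pinkas [18] observe that a server in a one-pass protocol can evaluate the remaining function on many inputs of corrupted users. Our adversary exploits the same leakage. Dwork, Naor and Vadhan [19] show that mechanisms answering queries independently can answer only $\tilde O(n^2)$ counting queries accurately; see also [20]. Our protocols may keep secret randomness and thereby correlate their outputs across runs.

**Proof Ingredients.** Reporting an index into a shared pool is used to compress known local randomizers [21]. Viewing other users as copies of the victim appears in the analysis of shuffling [22]. In our setting no local randomizer is given, and the task is to find one.

## 3 Preliminaries

### 3.1 Basic Notations

Let $[a]=\{1,\dots,a\}$. A database is $\mathbf x\in[d]^n$, where $d\ge2$, and $f_j$ is the fraction of its entries equal to $j$. Outputs lie in a finite set $\mathcal Y$, and all random variables are discrete.

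We write $\mathrm{TV}$ for total variation distance, $\mathbf 1$ for the all-ones vector, and $\mathbf e_a$ for a unit vector. Let $z_+=\max\{z,0\}$ and $z_-=\max\{-z,0\}$. Throughout, $\epsilon>0$ and
$$\beta=e^\epsilon-1 .$$
Note that $\beta\le2\epsilon$ when $\epsilon\le1$.

### 3.2 DP and LDP

An algorithm is $(\epsilon,\delta)$-DP if changing one input changes the probability $p$ of any output event to at most $e^\epsilon p+\delta$. An *$\epsilon$-LDP randomizer* is an $(\epsilon,0)$-DP algorithm with one input and finite range.

**Definition 1 (Local protocols).** In a *sequential $\epsilon$-LDP protocol*, an analyzer contacts users $1,\dots,n$ in order. It chooses an $\epsilon$-LDP randomizer for each user from its own coins and the earlier reports. It then computes an output from its coins and all reports. The protocol is *non-interactive* if the randomizers depend only on the coins.

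**Fact 1 (Composition [1, Theorem 3.20]).** The adaptive composition of $Q$ algorithms that are $(\epsilon',0)$-DP is $(\epsilon'\sqrt{2Q\ln(1/\delta)}+Q\epsilon'(e^{\epsilon'}-1),\delta)$-DP. In particular, for $\epsilon\le1$ and $0<\delta\le1/2$, it is $(\epsilon,\delta)$-DP when
$$\epsilon'=\epsilon/\sqrt{8Q\ln(1/\delta)}.\tag{1}$$

The discrete Laplace distribution $\mathrm{DLap}(\gamma)$ has mass proportional to $e^{-\gamma|z|}$ on the integers. Its variance is at most $2/\gamma^2$.

## 4 Differential Privacy against Rewinding

### 4.1 Assumptions

**System Model.** Each call to an algorithm below uses independent coins. Keys and other persistent randomness are part of the state.

**Definition 2 (Protocols).** A *one-visit protocol* $\mathcal P$ computes
$$s_0\leftarrow\mathsf{Init}(),\qquad s_i\leftarrow\mathsf{Step}_i(s_{i-1},x_i),\qquad \mathcal P(\mathbf x)\leftarrow\mathsf{Out}(s_n).$$
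A *one-message protocol* computes
$$s\leftarrow\mathsf{Init}(),\qquad c_i\leftarrow\mathsf{Enc}_i(s,x_i),\qquad \mathcal P(\mathbf x)\leftarrow\mathsf{Out}(s,c_1,\dots,c_n).$$

$\mathsf{Step}_i$ represents the whole session with the user in slot $i$. It may include attestation, many rounds of interaction, and noise added by either party.

**Threat Model.** The adversary holds opaque handles to states, starting with $s_0$. Handles can be reused. It adaptively performs finitely many of the following operations.

1. *Fake session.* It applies the next $\mathsf{Step}$ to a handle and an input of its choice, and receives a new handle.
2. *Victim session, at most once.* It does the same with the victim's unknown input.
3. *Run.* It applies $\mathsf{Out}$ to a handle that has passed through $n$ sessions, and sees the output.

For a one-message protocol, sessions return handles to messages. A run may then use any tuple with one message for each slot.

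A *victim run* is a run that includes the victim's session or message. A *$(Q,T)$-adversary* makes at most $Q$ victim runs and at most $T$ runs in total. Its computation is unbounded unless stated otherwise.

**Remark.** A real administrator may also see ciphertexts and traces, or interrupt a session. Withholding these abilities only strengthens our impossibility results. Except in Section 6, fake users are treated exactly like real ones.

### 4.2 Definition

Let $\Pr_a$ and $\mathbb E_a$ refer to the experiment in which the victim's input is $a$.

**Definition 3.** A protocol provides *$(\epsilon,\delta)$-DP against $(Q,T)$-rewinding* if every $(Q,T)$-adversary $\mathcal A$ and all $a,b\in[d]$ satisfy
$$\Pr\nolimits_a[\mathcal A\text{ accepts}]\le e^\epsilon\Pr\nolimits_b[\mathcal A\text{ accepts}]+\delta.\tag{2}$$

### 4.3 Relationship with LDP

A sequential $\epsilon$-LDP protocol is a one-visit protocol whose state consists of the analyzer's coins and the reports. The victim's input enters only one randomizer call, so (2) holds with $\delta=0$ for all $Q$ and $T$. In the same way, a non-interactive LDP protocol is a private one-message protocol. We next prove the converse.

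## 5 Our Local Simulation

### 5.1 Overview

**Technical Motivation.** The local protocol cannot let users run $\mathsf{Step}$ and publish the result, since the state may contain their inputs. Nor can it copy the noise of $\mathcal P$, which need not be additive or attached to individual users.

**Algorithm Overview.** The analyzer forks the current state $Q$ times, each time with a fake user whose input is $1$. It scores every fork by completing it with further fakes and looking at the outputs. A linear program then assigns each possible input a distribution over the forks, subject to the LDP constraints. The user samples a fork, and the analyzer continues from it.

A server could score the victim's fork in the same way. If no feasible distributions matched the real scores, the dual of the linear program would yield a test that violates (2).

### 5.2 Our General Framework

We first consider one slot. An *environment* with inputs $[k]$, $k\ge2$, consists of:

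- a hidden random variable $\omega$;
- a sampler $\mathsf{Samp}(\omega,a)$, whose output $c$ is available through a handle;
- a finite set $\Theta$ of tests, where test $\theta$ applied to $c$ returns a bit with mean $g_\theta(\omega,c)$.

All calls use independent coins. The *real value* of $(a,\theta)$ is
$$r(a,\theta)=\mathbb E\,g_\theta(\omega,\mathsf{Samp}(\omega,a)).$$

A *list* is a sequence $L=((a_q,\theta_q))_{q\in[Q]}$ in $[k]\times\Theta$. To *score* a handle, apply all $Q$ tests and form the vector $V\in[0,1]^k$ with
$$V(a)=\tfrac1Q\,\#\{q:a_q=a\text{ and test }q\text{ returns }1\}.$$
The LDP constraints are given by the polytope
$$W=\{p\in\mathbb R^k:\ p(1)=1,\ \ p(a)\le e^\epsilon p(b)\text{ for all }a,b\}.$$
All coordinates of its points lie in $[e^{-\epsilon},e^\epsilon]$.

> **Algorithm 1: $\mathsf{Match}(L)$**
> 1. Draw a pool $c_1,\dots,c_Q\leftarrow\mathsf{Samp}(\omega,1)$.
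> 2. Score its members with $L$, obtaining $V_1,\dots,V_Q$.
> 3. Choose $w_1,\dots,w_Q\in W$ maximizing $\frac1Q\sum_j\langle w_j,V_j\rangle$ subject to $\frac1Q\sum_jw_j=\mathbf 1$. Break ties by a fixed rule.
> 4. Return the randomizer that, on input $a$, reports $j$ with probability $w_j(a)/Q$.

The program is feasible, since every $w_j$ can be $\mathbf 1$. The randomizer is always $\epsilon$-LDP. The *simulated value* of $(a,\theta)$ is the probability that the reported fake passes the test:
$$v_L(a,\theta)=\mathbb E\,\frac1Q\sum_jw_j(a)\,g_\theta(\omega,c_j).$$

**Lemma 1.** *For each list $L$ and all $a\ne b$, there is an attack $\mathcal A_{L,a,b}$ that scores the victim's handle and fewer than $Q$ fake handles, such that the following holds. Let*
$$X(L)=\sum_{a\ne b}\big(\Pr\nolimits_a[\mathcal A_{L,a,b}\text{ accepts}]-e^\epsilon\Pr\nolimits_b[\mathcal A_{L,a,b}\text{ accepts}]\big).$$
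*Then some distribution $\mu$ over lists satisfies, for all $(a,\theta)\in[k]\times\Theta$,*
$$r(a,\theta)-\mathbb E_{L\sim\mu}v_L(a,\theta)\le\frac{(k-1)\beta}{\sqrt Q}+\max_LX(L).$$

The lemma assumes no privacy. We can therefore apply it after conditioning on an arbitrary history, and invoke (2) only after averaging over histories.

### 5.3 Main Theorem

**Theorem 1.** *Let $\mathcal P$ be a one-visit protocol that provides $(\epsilon,\delta)$-DP against $(Q,T)$-rewinding, where $Q\ge1$.*

*(a) If $T\ge nQ^2$, there is a sequential $\epsilon$-LDP protocol $\Pi$ such that every $\mathbf x\in[d]^n$ satisfies*
$$\mathrm{TV}(\mathcal P(\mathbf x),\Pi(\mathbf x))\le n(d-1)\Big(\frac{\beta}{\sqrt Q}+d\delta\Big).$$

*(b) If $T\ge n(d-1)Q^2$, there is a sequential $2\epsilon$-LDP protocol $\Pi$ such that every $\mathbf x\in[d]^n$ satisfies*
$$\mathrm{TV}(\mathcal P(\mathbf x),\Pi(\mathbf x))\le n\Big(\frac{\beta}{\sqrt Q}+2\delta\Big).$$

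*For a one-message protocol, the same statements hold with non-interactive $\Pi$. In all cases, each user sends one element of $[Q]$.*

The theorem preserves the output distribution, so it applies to every task and loses no users. Local-model bounds on the probability of solving a task transfer to rewindable processors, up to the stated distance. It also applies to the restriction of $\mathcal P$ to any subset of the items, with $d$ replaced by the size of that subset.

### 5.4 Computational Privacy

For one-message protocols, the analyzer and the attacks can be made efficient. We allow circuits to flip coins with rational bias.

**Corollary 1.** *Fix a rational $e^\epsilon>1$. Let $\mathcal P$ be a family of one-message protocols in which $n$, $d$ and $\log|\mathcal Y|$ are polynomial in a security parameter $\kappa$. Suppose that every polynomial-size adversary satisfies (2) with negligible $\delta$.*

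*Then, for every polynomial $S$, there is a polynomial-size non-interactive $\epsilon$-LDP protocol $\Pi$ that uses the algorithms of $\mathcal P$ as black boxes and has the following property. For large $\kappa$ and every $\mathbf x$, no circuit of size $S$ distinguishes $\mathcal P(\mathbf x)$ from $\Pi(\mathbf x)$ with advantage above $1/S$.*

This also covers designs without hardware. One example is a published obfuscated program that decrypts and analyzes messages that anyone can encrypt.

## 6 Frequency Estimation under Limited Rewinding

The attacks behind Theorem 1 use many runs. For frequency estimation, a much cheaper attack is nearly optimal, even when identities are certified.

**Certified Identities.** In a protocol with *slack* $m$, each session also takes an identity from $[n+m]$, and each execution uses $n$ distinct identities. The adversary names the victim's identity in advance and can use only the others for fake sessions. Thus $m=0$ is a fixed list of participants. A protocol that ignores identities has every slack.

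The *MSE* of a protocol is the maximum of $\mathbb E(\hat f_j-f_j)^2$ over items $j$, databases, and sequences of distinct identities.

**Theorem 2.** *Let $Q\ge1$.*

*(a) Let $t=\min\{n,m\}\ge1$ and $\delta\le1/(16n)$. Every one-visit protocol with slack $m$ that provides $(\epsilon,\delta)$-DP against $(Q,2Q)$-rewinding has*
$$\mathrm{MSE}\ge\frac1{n^2}\min\Big\{\frac{t^2}{144},\ \frac{\min\{t,Q\}}{384\beta^2}\Big\}.$$

*(b) Let $m\ge0$, $\epsilon\le1$ and $0<\delta\le1/2$. Some one-message protocol with slack $m$ provides $(\epsilon,\delta)$-DP against $(Q,\infty)$-rewinding and has*
$$\mathrm{MSE}=O\Big(\frac{\min\{n,\ m+1,\ Q\ln(1/\delta)\}}{\epsilon^2n^2}\Big).$$

The three terms in (b) come from local noise, noise fixed in advance for each absent identity, and fresh noise in each run. When both parts apply and $t\ge1/\epsilon^2$, no protocol improves on the best of these by more than a factor $O(\log(1/\delta))$.

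For example, take constant $\epsilon$ and suppose that a protocol tolerates the absence of 10% of the registered users. Privacy against $O(n)$ runs then forces an MSE of $\Omega(1/n)$, as in the local model.

## 7 Limits of the Simulation

**Number of Victim Runs.** Theorem 1(b) becomes effective at $Q\approx\epsilon^2n^2$. Slightly below this value, the processor still helps, even when $d=O(n)$.

**Theorem 3.** *Let $\epsilon\le1$ and $0<\delta\le1/2$. Let $d>1000n$ be a power of two, and let*
$$1\le Q\le\frac{\epsilon^2n^2}{512\ln(1/\delta)\ln^2(16d)}.$$
*There is a one-message protocol $\mathcal P$ providing $(\epsilon,\delta)$-DP against $(Q,\infty)$-rewinding such that every sequential $2$-LDP protocol $\Pi$ has $\mathrm{TV}(\mathcal P(\mathbf x),\Pi(\mathbf x))\ge1/2$ for some $\mathbf x$.*

**Total Number of Runs.** For one-visit protocols, $d$ cannot be replaced with $\mathrm{polylog}(d)$ in the total number of runs. Early users can commit to the hash of a long query that later users supply. Asking a second query about the victim then requires a hash collision.

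**Theorem 4.** *Fix $\epsilon\in(0,1]$. There is $\gamma>0$ such that the following holds for all large $n$ divisible by $3$ and $d=2^{6n}$. Some one-visit protocol $\mathcal P$ provides $(\epsilon,d^{-\gamma})$-DP against $(d^\gamma,d^\gamma)$-rewinding, and every sequential $2$-LDP protocol $\Pi$ has $\mathrm{TV}(\mathcal P(\mathbf x),\Pi(\mathbf x))\ge1/3$ for some $\mathbf x$.*

**A Second Visit.** The one-visit condition is also needed, by a simple argument in the spirit of resettable protocols [23]. Suppose that sessions are atomic and that returning users can be authenticated. After collecting the inputs, the processor samples and stores the output of any central DP algorithm. It releases this value only after all $n$ users return to approve.

The victim approves once, in a state where the value is already fixed. The server therefore learns at most one output that depends on her input.

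## 8 Conclusion

When each user connects once and fake users are available, a processor that can be rewound $\mathrm{poly}(n,d)$ times has the power of the local model, for sufficiently small $\delta$. Secret memory and obliviousness alone do not yield central-model accuracy in this setting.

Three questions remain open. The first is whether Corollary 1 extends to one-visit protocols. The second is whether Theorem 4 has a one-message analogue. The third is the exact logarithmic factor in Theorem 2.

## A Proofs of Statements

### A.1 Proof of Lemma 1

Define
$$G(u)=\max_{p\in W}\langle p-\mathbf 1,u\rangle,\qquad\Lambda=\{0\}\times[0,1]^{k-1}.$$
For $p\in W$, the first coordinate of $p-\mathbf 1$ is zero, and the others have absolute value at most $\beta$.

**Duality.** Let $\mathrm{OPT}$ be the optimum in Algorithm 1. The program is feasible and bounded. Dualizing its equality constraint gives
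$$\mathrm{OPT}=\min_{\lambda\in\mathbb R^k}\frac1Q\sum_j\big(\langle\mathbf 1,V_j\rangle+G(V_j-\lambda)\big).\tag{3}$$

The minimum is attained in $\Lambda$. Indeed, $G$ ignores the first coordinate. Replacing a coordinate of $p\in W$ by $1$ keeps it in $W$, because $p(1)=1$. Hence $G(u)$ has a maximizer such that, for each $a$, either $p(a)=1$ or $(p(a)-1)u(a)>0$. Moving coordinates of $u$ away from zero therefore cannot decrease $G(u)$. Since $V_j\in[0,1]^k$, projecting $\lambda$ onto $\Lambda$ cannot increase any term of (3).

**Learning the Dual Solution.** We use online gradient descent [24]. Let $\lambda_1$ be the center of $\Lambda$, and let $\alpha=1/(2\beta\sqrt Q)$. Let $p_j$ attain $G(V_j-\lambda_j)$, and set
$$\lambda_{j+1}=\mathrm{Proj}_\Lambda\big(\lambda_j+\alpha(p_j-\mathbf 1)\big).$$
For every $\lambda\in\Lambda$,
$$\begin{aligned}G(V_j-\lambda_j)-G(V_j-\lambda)&\le\langle p_j-\mathbf 1,\lambda-\lambda_j\rangle\\&\le\frac{\|\lambda_j-\lambda\|_2^2-\|\lambda_{j+1}-\lambda\|_2^2}{2\alpha}+\frac{\alpha(k-1)\beta^2}{2}.\end{aligned}$$
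Sum over $j$, and use $\|\lambda_1-\lambda\|_2^2\le(k-1)/4$ and (3). For every sequence of scores,
$$\frac1Q\sum_j\big(\langle\mathbf 1,V_j\rangle+G(V_j-\lambda_j)\big)\le\mathrm{OPT}+\frac{(k-1)\beta}{2\sqrt Q}.\tag{4}$$
Note that $\lambda_j$ depends only on $V_1,\dots,V_{j-1}$.

**The Attacks.**

> **Algorithm 2: $\mathcal A_{L,a,b}$**
> 1. Draw $J$ uniformly from $[Q]$. Score $J-1$ fakes with input $1$, and compute $\lambda_J$.
> 2. Score the victim's handle, obtaining $V$. Let $u=V-\lambda_J$.
> 3. Let $\tilde u=u-(\langle\mathbf 1,u\rangle+G(u))\mathbf e_1$ and $B=\sum_{a'}\tilde u(a')_-$.
> 4. Accept with probability $h_{ab}=\tilde u(a)_+\tilde u(b)_-/B$, or $h_{ab}=0$ if $B=0$.

By construction, $\max_{p\in W}\langle p,\tilde u\rangle=0$. Consider the vector equal to $e^\epsilon$ where $\tilde u$ is positive and to $1$ elsewhere. It is a positive multiple of a point of $W$, so
$$e^\epsilon\sum_a\tilde u(a)_+\le B.\tag{5}$$
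It follows that $h_{ab}\le\min\{\tilde u(a)_+,\tilde u(b)_-\}$. When $a\ne b$, one of these coordinates is not the first, and there $|\tilde u|=|u|\le1$. Thus $h_{ab}$ is a probability. The same formula gives $h_{aa}=0$.

By (5), $\sum_bh_{ab}=\tilde u(a)_+$ and $e^\epsilon\sum_bh_{ba}\le\tilde u(a)_-$, including when $B=0$. Hence
$$\tilde u(a)\le\sum_b(h_{ab}-e^\epsilon h_{ba}).$$
Apply $\mathbb E_a$ and sum over $a$. This gives $\sum_a\mathbb E_a\tilde u(a)\le X(L)$.

The law of $\lambda_J$ does not depend on the victim's input, so the terms linear in $\lambda_J$ cancel. We obtain
$$\sum_a\mathbb E_aV(a)\le\mathbb E_1\big[\langle\mathbf 1,V\rangle+G(V-\lambda_J)\big]+X(L).$$
When the victim's input is $1$, the pair $(\lambda_J,V)$ has the law of $(\lambda_J,V_J)$ for the pool of Algorithm 1. By (4), every list satisfies
$$\sum_a\mathbb E_aV(a)\le\mathbb E\,\mathrm{OPT}+\frac{(k-1)\beta}{2\sqrt Q}+X(L).\tag{6}$$

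**Random Lists.** Let $\pi$ be any distribution on $[k]\times\Theta$, and draw $L\sim\pi^Q$. The left side of (6) then has mean $\mathbb E_\pi r$. Put
$$F_j(a)=\sum_\theta\pi(a,\theta)\,g_\theta(\omega,c_j).$$
Given $\omega$ and the pool, $V_j(a)$ is an average of $Q$ independent bits with mean $F_j(a)$. Therefore $\mathbb E\langle\mathbf 1,V_j-F_j\rangle=0$ and $\mathbb E|V_j(a)-F_j(a)|\le1/(2\sqrt Q)$. Consequently,
$$\mathbb E\,\mathrm{OPT}-\mathbb E_L\mathbb E_\pi v_L=\mathbb E\,\frac1Q\sum_j\langle w_j-\mathbf 1,V_j-F_j\rangle\le\frac{(k-1)\beta}{2\sqrt Q}.$$
Together with (6), this shows that for every $\pi$,
$$\min_L\mathbb E_\pi[r-v_L]\le\frac{(k-1)\beta}{\sqrt Q}+\max_LX(L).$$
Apply the minimax theorem to the finite game with payoff $r(a,\theta)-v_L(a,\theta)$. An optimal mixed strategy of the player who chooses $L$ is the required $\mu$. ∎

### A.2 Proof of Theorem 1

**One-Visit Protocols, Part (a).** The analyzer runs $\mathsf{Init}$ itself and proceeds in $n$ rounds. In round $i$, it draws a list and runs Algorithm 1 on forks of $s_{i-1}$, obtaining weights $w^{(i)}$. User $i$ reports an index $J_i$, and that fork becomes $s_i$. The output is $\mathsf{Out}(s_n)$. This is a sequential $\epsilon$-LDP protocol.

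We define the environments and list distributions inductively. Let the history $\tau_i$ consist of the lists, scores and reports of the first $i$ rounds. Compare these rounds on $\mathbf x$ and on $(1,\dots,1)$. The likelihood ratio for all states and the history together is
$$\prod_{i'\le i}w^{(i')}_{J_{i'}}(x_{i'}),$$
which is a positive function of $\tau_i$ alone. Hence the conditional law of $s_i$ given $\tau_i$ does not depend on $\mathbf x$.

For each possible $\tau=\tau_{i-1}$, we can thus define an environment without reference to $\mathbf x$:

- $\omega$ has the conditional law of $s_{i-1}$ given $\tau$.
- The sampler is $\mathsf{Step}_i$.
- A test is a pair $(\mathbf z,O)$, where $\mathbf z\in[d]^{n-i}$ and $O\subseteq\mathcal Y$. It completes the state with fake inputs $\mathbf z$, makes one run, and checks whether the output lies in $O$.

The analyzer draws its list from the distribution $\mu_\tau$ of Lemma 1 with $k=d$.

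Fix $\mathbf x$ and $O$. Let $H_i$ be the output obtained by running $i$ rounds of the simulation and then real sessions with $x_{i+1},\dots,x_n$. Thus $H_0\sim\mathcal P(\mathbf x)$ and $H_n\sim\Pi(\mathbf x)$. With $\theta=((x_{i+1},\dots,x_n),O)$, Lemma 1 gives
$$\begin{aligned}\Pr[H_{i-1}\in O]-\Pr[H_i\in O]&=\mathbb E_\tau\big[r_\tau(x_i,\theta)-\mathbb E_{L\sim\mu_\tau}v_{\tau,L}(x_i,\theta)\big]\\&\le\frac{(d-1)\beta}{\sqrt Q}+\mathbb E_\tau\max_LX_\tau(L).\end{aligned}\tag{7}$$

To bound the last term, consider the following adversary for each $a\ne b$. It plays the analyzer and the users with inputs $x_1,\dots,x_{i-1}$, which requires only fake sessions and runs. On obtaining $\tau$, it runs $\mathcal A_{L,a,b}$ for a fixed list $L$ maximizing $X_\tau$.

This adversary makes $Q$ victim runs and at most $iQ^2\le T$ runs in total. Summing (2) over these adversaries yields
$$\mathbb E_\tau\max_LX_\tau(L)\le d(d-1)\delta.$$
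Sum (7) over $i$ and maximize over $O$.

**One-Visit Protocols, Part (b).** In each round, draw one pool. For each $a\ge2$, apply Lemma 1 to the environment restricted to the inputs $\{1,a\}$. Draw a list from the resulting distribution, run steps 2–3 of Algorithm 1 on the common pool, and keep the weights $w_j(a)$. Put $w_j(1)=1$.

All weights lie in $[e^{-\epsilon},e^\epsilon]$, so the combined randomizer is $2\epsilon$-LDP. Each round uses $(d-1)Q^2$ runs.

If $x_i=1$, the user picks a uniform pool member, and $H_{i-1}$ and $H_i$ have the same law. Otherwise, (7) holds with $k=2$ in place of $d$. The two corresponding adversaries make $Q$ victim runs and at most $n(d-1)Q^2$ runs in total. Each slot therefore contributes at most $\beta/\sqrt Q+2\delta$.

**One-Message Protocols.** The analyzer builds all $n$ pools and randomizers before contacting any user. In the environment for slot $i$, the hidden variable consists of $s$ and the pools and weights of the earlier slots, with their unconditional joint law. The sampler is $\mathsf{Enc}_i$.

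A test specifies inputs $z_{i'}$ for all $i'\ne i$ and a set $O$. It puts the tested message in slot $i$. For $i'<i$, it selects a pool member by applying that slot's randomizer to $z_{i'}$. For $i'>i$, it draws a fresh message with input $z_{i'}$. It then makes one run and checks membership in $O$.

Lemma 1 supplies the list distributions as before. They do not depend on reports, so $\Pi$ is non-interactive. Its output is $\mathsf{Out}$ applied to the reported pool members.

Let $H_i$ use reported pool members in the first $i$ slots and real messages in the rest. Then (7) holds without conditioning. An adversary can build the earlier pools and weights and perform the tests with the same numbers of runs as above. Both bounds follow. ∎

### A.3 Proof of Corollary 1

Use the one-message construction of part (a). Restrict $O$ to the sets accepted by circuits of size $S$ and their complements. Then $\log(d|\Theta|)$ is polynomial in $\kappa$. Let $Q=\lceil4nSd\beta\rceil^2$.

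In each slot, replace $\mu$ with the uniform distribution on $O(n^2S^2\log(d|\Theta|))$ lists before defining the next environment. By Hoeffding's inequality and a union bound, some such choice changes every simulated value by at most $1/(4nS)$. Hardwire these lists into the analyzer.

The analyzer and the attacks now make polynomially many calls and solve polynomial-size rational linear programs. The step size $\alpha$ is also rational. Their sizes are bounded by one polynomial. Choosing the worst attack for each $\kappa$ shows that all of them satisfy (2) with a common negligible $\delta$.

The hybrid argument bounds the advantage by $1/(4S)+1/(4S)+nd^2\delta$, which is at most $1/S$ for large $\kappa$. ∎

### A.4 Proof of Theorem 2

**Lower Bound.** Let $\sigma^2=n^2\,\mathrm{MSE}$. We may assume $\sigma\le t/12$, since otherwise the claim holds. Let $Y$ be $n\hat f_2$ clipped to $[0,n]$. Clipping does not increase the error.

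Give the first $n-t$ slots fixed identities and input $1$. Number the remaining slots $1,\dots,t$, and reserve two identities for each. This uses $n+t\le n+m$ identities. In slot $i$, choose one of its two identities uniformly. Independently, choose input $1+b_i$, where $b_i\sim\mathrm{Ber}(p)$. The error $Z=Y-\sum_ib_i$ satisfies $\mathbb EZ^2\le\sigma^2$.

The polynomial $\phi(p)=\mathbb EY$ satisfies $|\phi(p)-tp|\le\sigma$, so $\phi(2/3)-\phi(1/3)\ge t/6$. Fix $p\in[1/3,2/3]$ with $\phi'(p)\ge t/2$. Differentiating the product measure gives
$$\sum_i\Delta_i\ge t/2,\qquad\text{where }\Delta_i=\mathbb E[Y\mid b_i=1]-\mathbb E[Y\mid b_i=0].\tag{8}$$

For $0\le i\le t$, let $M_i$ be the conditional expectation of $Z$ given all states, identities and inputs through slot $i$. Let $\nu_i=\mathbb E(M_i-M_{i-1})^2$. Martingale increments are orthogonal, so $\sum_i\nu_i\le\sigma^2$.

The attack on slot $i$ samples the preceding sessions and forks the state. One branch receives the victim, whose identity is uniform among the two reserved ones. The other receives a fake with the other identity and a fresh $\mathrm{Ber}(p)$ bit. The attack completes each branch $Q$ times independently, using the distribution above.

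Let $\bar Z$ and $\bar Z'$ be the average errors on the two branches. The attack knows every input except the victim's, so it can compute
$$D=(b_i+\bar Z)-\bar Z',\qquad|D|\le2n.$$
In the rest of this argument, $\mathbb E_0$ and $\mathbb E_1$ refer to the victim's bit $b_i$. We have $\mathbb E_1D-\mathbb E_0D=\Delta_i$.

Suppose that the victim's bit is also drawn from $\mathrm{Ber}(p)$. Then each branch on its own has the honest distribution. Both $\bar Z-M_{i-1}$ and $\bar Z'-M_{i-1}$ have second moment at most $\rho_i^2:=\nu_i+\sigma^2/Q$. The triangle inequality gives $\mathbb E(D-b_i)^2\le4\rho_i^2$. Since $1-p\ge1/3$, we obtain $\mathbb E_0|D|\le\sqrt{12}\,\rho_i$.

Apply (2) to the adversaries that accept with probabilities $D_+/(2n)$ and $D_-/(2n)$. This gives
$$\mathbb E_1D_+\le e^\epsilon\,\mathbb E_0D_++2n\delta,\qquad\mathbb E_1D_-\ge e^{-\epsilon}\,\mathbb E_0D_--2n\delta.$$
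Hence
$$\Delta_i\le\beta\,\mathbb E_0|D|+4n\delta\le\sqrt{12}\,\beta\rho_i+1/4.$$
By (8) and the Cauchy–Schwarz inequality,
$$t/4\le\sqrt{12}\,\beta\sigma\sqrt{t(1+t/Q)}.$$
Therefore
$$\sigma^2\ge\frac1{192\beta^2(1/t+1/Q)}\ge\frac{\min\{t,Q\}}{384\beta^2}.$$

**Upper Bound.** Use the best of the following three protocols. Rounding and clipping each estimated count to $\{0,\dots,n\}$ makes the output set finite and preserves the bounds.

1. Each user sends $\mathbf e_{x_i}$ with its bits flipped independently with probability $1/(1+e^{\epsilon/2})$. This is $\epsilon$-LDP. Each debiased count has variance $O(n/\epsilon^2)$.

2. Each run adds fresh $\mathrm{DLap}(\epsilon'/2)$ noise to every count, with $\epsilon'$ from (1). Each victim run is $(\epsilon',0)$-DP, so Fact 1 applies. The variance is $O(Q\ln(1/\delta)/\epsilon^2)$.

3. $\mathsf{Init}$ draws $\mathbf z_0,\mathbf z_1,\dots,\mathbf z_{n+m}\in\mathbb Z^d$ with independent $\mathrm{DLap}(\epsilon/4)$ coordinates. A run outputs the histogram plus $\mathbf z_0+\sum_{u\text{ absent}}\mathbf z_u$. The variance is $O((m+1)/\epsilon^2)$.

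It remains to prove privacy of the third protocol. Let the victim have identity $u^*$ and input $a$. Every output is determined by the adversary's choices, the vectors $\mathbf z_u$ of the other identities, and the pair
$$(\mathbf e_a+\mathbf z_0,\ \mathbf z_0+\mathbf z_{u^*}).$$
If $a$ changes to $b$, the same pair is obtained by adding $\mathbf e_a-\mathbf e_b$ to $\mathbf z_0$ and subtracting it from $\mathbf z_{u^*}$. This shift has $\ell_1$ norm $4$, so it changes probabilities by a factor of at most $e^\epsilon$. ∎

### A.5 Proof of Theorem 3

We use the parity separation between the central and local models [2]. Identify $[d]$ with $\mathbb F_2^{\log_2d}$. For $z\ne0$, let $U_z$ be uniform on $\{x:\langle z,x\rangle=0\}$. Let $U_0$ be uniform on the whole domain.

**Protocol.** Each message contains the input. A run outputs $z\ne0$ with probability proportional to $\exp(\epsilon'N_z/2)$, where $N_z=\#\{i:\langle z,x_i\rangle=0\}$ and $\epsilon'$ is given by (1). This exponential mechanism is $(\epsilon',0)$-DP [1], so Fact 1 gives the required privacy.

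Draw the inputs independently from $U_z$. Then $N_z=n$. By Hoeffding's inequality, each other score exceeds $3n/4$ with probability at most $e^{-n/8}$. The bound on $Q$ gives $\epsilon'n\ge8\ln(16d)$, and $\epsilon'\le1$. The output thus differs from $z$ with probability at most
$$de^{-n/8}+de^{-\epsilon'n/8}\le1/8.$$

**Local Protocols.** Let $R$ be a $2$-LDP randomizer, and let $R_z$ be the law of its report on $U_z$. For each possible report $y$, the function $\psi_y(x)=R(y\mid x)/R_0(y)$ has mean $1$ and values in $[e^{-2},e^2]$.

For $z\ne0$, its Fourier coefficients satisfy $R_z(y)=R_0(y)(1+\hat\psi_y(z))$. Bounding KL divergence by $\chi^2$ divergence and using Parseval's identity,
$$\sum_{z\ne0}\mathrm{KL}(R_0\|R_z)\le e^2\sum_yR_0(y)\sum_{z\ne0}\hat\psi_y(z)^2\le e^4.$$
By the chain rule, the KL divergence from the transcript law on $U_0$ to that on $U_z$ has average at most $ne^4/(d-1)$ over $z\ne0$. By Pinsker's and Jensen's inequalities, $\Pi$ identifies a uniform $z\ne0$ with probability at most
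$$\frac1{d-1}+\sqrt{\frac{ne^4}{2(d-1)}}<\frac14.$$
The two success probabilities differ by more than $1/2$. Hence the output distributions are at distance at least $1/2$ on some database. ∎

### A.6 Proof of Theorem 4

Identify $[d]$ with $\mathbb F_2^{6n}$. Call a bit *noisy* if it is flipped with probability $1/(1+e^\epsilon)<1/2$. By the channel coding theorem [25], there are $c>0$ and codes $C:\{0,1\}^\ell\to\{0,1\}^{n/3}$, with $\ell=\lceil cn\rceil$, that can be decoded from noisy bits with error $o(1)$.

**Protocol.** $\mathsf{Init}$ draws a uniformly random function $H:[d]\to\{0,1\}^\ell$. The slots form three equal groups.

1. In the first group, session $i$ stores a noisy copy of bit $i$ of $C(H(x_i))$. These bits are decoded to a string $h$.
2. In the second group, session $i$ stores $x_i$ and a noise bit $\xi_i\sim\mathrm{Ber}(1/(1+e^\epsilon))$.
3. In the third group, a session with input $z$ checks whether $H(z)=h$. If so, it computes the majority of $\langle x_i,z\rangle\oplus\xi_i$ over the second group. Otherwise it uses $0$. It stores a noisy copy of the result.

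The output is the majority of the bits stored by the third group.

Suppose that the first and third groups hold $z$ and the second group holds $y$. Decoding and both majorities succeed with probability $1-o(1)$, and then the output is $\langle y,z\rangle$.

**Privacy.** A victim in the first or third group affects the state only through one noisy bit, which is $\epsilon$-LDP.

For a victim in the second group, all victim runs share the same $h$. Evaluate each session only when a run first needs it. The experiment then queries $H$ at most $nT$ times. It finds a collision with probability at most $\zeta=(nT)^22^{-\ell}$.

Modify the experiment so that, in these victim runs, only the first third-group input $z$ with $H(z)=h$ can ever pass the check. The two experiments agree unless there is a collision. In the modified experiment, the victim's input $a$ enters only through one bit $\langle a,z\rangle\oplus\xi$, where $z$ is chosen independently of $a$ and $\xi$. This experiment satisfies (2) with $\delta=0$.

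The real experiment therefore satisfies (2) with $\delta=(1+e^\epsilon)\zeta$. For $T\le2^{\ell/4}$ and large $n$, this is at most $2^{-\ell/4}$. We can take $\gamma=c/24$.

**Local Protocols.** Fix the analyzer's coins in a sequential $2$-LDP protocol. On the databases above, a transcript $\tau$ has probability
$$P_0(\tau)\,A_\tau(z)\,B_\tau(y),$$
where $P_0$ is its law on the all-zero database, $0\le A_\tau\le e^{4n/3}$ and $0\le B_\tau\le e^{2n/3}$.

The matrix with entries $(-1)^{\langle y,z\rangle}$ has spectral norm $\sqrt d$. For uniform $y$ and $z$, it follows that
$$\big|\mathbb E\,A_\tau(z)B_\tau(y)(-1)^{\langle y,z\rangle}\big|\le e^{2n}/\sqrt d=(e^2/8)^n=o(1).$$
Summing over $\tau$ with weights $P_0(\tau)$ shows that $\Pi$ outputs $\langle y,z\rangle$ with probability at most $1/2+o(1)$. On some database, its output distribution is therefore at distance at least $1/2-o(1)\ge1/3$ from that of $\mathcal P$. ∎
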